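# The Exact Minimax Risk of Sparse Reduced-rank Varying-Coefficient Models with High-dimensional Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genetic studies often relate many phenotypes to a very large number of markers whose effects change with an index variable. For the sparse reduced-rank varying-coefficient model designed for such data, Lian and Ma (2013) gave a convergence rate for a local solution of a penalized problem, assuming a bounded number of relevant predictors with strong effects. We determine the minimax risk of this model, constant included, for Gaussian errors and uncorrelated predictors. No signal strength is assumed, and the numbers of responses, predictors and relevant predictors may diverge together with the rank. The risk is the value of a variational problem in which the costs of smoothing, rank reduction and variable selection interact, and it is attained by a posterior mean. With many responses the value has a closed form, which shows that the price of selecting $s$ out of $p$ predictors can exceed the classical $2s\log p$ by a constant factor.

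**Short title:** Exact minimax risk in sparse reduced-rank VC models

## 1 Introduction

Cohorts such as the Framingham Heart Study record tens of thousands of genetic markers and a collection of related phenotypes for each subject. Few markers are expected to matter, their effects may vary with an exposure, and the phenotypes may respond through a few common factors. An analysis must therefore locate the markers, learn the factors and estimate the curves from the same data. We ask how much these three tasks cost when they are carried out together.

Given i.i.d. observations with responses $\mathbf Y_i\in R^q$, predictors $\mathbf X_i=(X_{i0}=1,X_{i1},\ldots,X_{ip})^T$ and an index $T_i$, the model is
$$\mathbf Y_i=\sum_{j=0}^p f_j(T_i)X_{ij}+\boldsymbol\varepsilon_i,\qquad f_j=(f_j^{(1)},\ldots,f_j^{(q)})^T,\quad i=1,\ldots,n.\tag{1}$$
At most $s$ of $f_1,\ldots,f_p$ are nonzero, and all $f_j$ take values in one subspace of dimension $r$. For functions of smoothness $d$ and $K$ spline basis functions, Theorem 1 of Lian and Ma (2013) gives a local partial optimum of a rank-constrained SCAD criterion with
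$$\sum_{j,l}\|\hat f_j^{(l)}-f_j^{(l)}\|^2=O_p\{(q+K)r/n+qK^{-2d}\}.\tag{2}$$
They require $s$ to be fixed and all functions of the relevant predictors to be bounded away from zero in norm.

Rates for related dimension-reduced models were later obtained by He et al. (2018) and Zhang et al. (2024). Klopp and Pensky (2015) studied minimax rates for one response. For linear models with sparsity and rank constraints, see Bunea et al. (2012) and Ma et al. (2020). These results determine the risk at best up to constant factors. Exact constants are known for the ingredients separately: smoothing (Pinsker, 1980), sparse means (Donoho et al., 1992), and singular value thresholding (Donoho and Gavish, 2014).

We replace the order bound (2) by an asymptotic equality for the minimax risk, remove the signal condition, and let $s$ diverge. The result holds for all relative sizes of the three costs, and it is not their sum. Weak predictors are harder to locate when the factor directions are unknown, while the predictors that can be located reveal those directions. To our knowledge, no exact constant covering this interaction has been published, even for linear models.

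Several tools come from earlier work.

- The functions $\mathcal K$ and $\rho$ below are the rank-one formulas of spiked matrix estimation (Miolane, 2017; Behne and Reeves, 2022). The equation for $m_\tau$ also appears in weighted PCA (Hong et al., 2023). Growing ranks in homogeneous symmetric models were treated by Husson and Ko (2022) and Barbier et al. (2024).
- Lemma 5 uses the Gaussian conditioning method of Bolthausen (2014) and Bayati and Montanari (2011).
- Lemma 9 follows the area argument of Deshpande and Montanari (2014). Lemma 10 uses a standard device from channel resolvability (Han and Verdú, 1993).
- Bounding the risk of averaged Bayes estimators by a divergence follows Yang and Barron (1999) and Verdú (2010).

Section 2 presents the estimator, the variational problem and the theorems. Section 3 discusses their scope. The proofs are in the Appendices.

## 2 Estimation with Invariant Priors

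### 2.1 Setup and Estimation Approach

We write $\|\cdot\|$ for the $L_2(P_T)$ norm of a function and the Frobenius norm of a matrix. Let $B_1,B_2,\ldots$ be a given orthonormal basis of $L_2(P_T)$, and expand $f_j^{(l)}=\sum_kc_{jk}^{(l)}B_k$. We call $k$ the frequency. Let $\mathcal F$ consist of all $f$ obeying the sparsity and rank constraints stated after (1) and
$$\sum_{j,l,k}w_k\,(c_{jk}^{(l)})^2\le L^2(s+1)q .$$
With $w_k\sim k^{2d}$, this bounds the average squared Sobolev norm of the $(s+1)q$ functions. The minimax risk is
$$\mathcal R_n=\inf_{\hat f}\sup_{f\in\mathcal F}E\sum_{j=0}^p\sum_{l=1}^q\|\hat f_j^{(l)}-f_j^{(l)}\|^2 .$$
From now on,
$$K=(nq/r)^{1/(2d+1)},\qquad Q=nL^2(s+1)q/\sigma^2,\qquad \nu=r(q+sK)+s\log p,$$
where $\sigma^2$ is the error variance. This $K$ optimizes the order of (2), and $Q\asymp rsK^{2d+1}$.

Let $\omega=\lceil(\log n)^{2/(2d-1)}\rceil$, $h=\lceil K/\omega\rceil$ and $H=\omega^2h$. Divide the first $H$ frequencies into $\omega^2$ consecutive blocks of length $h$. A $(p+1)H\times q$ matrix $\Theta$ represents the functions with coefficients $\sigma\Theta/\sqrt n$. Let $\Phi$ be the $n\times(p+1)H$ matrix with entries $B_k(T_i)X_{ij}/\sqrt n$. We define a prior $\Pi$ by the following independent uniform draws.

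1. For $0\le j\le s$ and $1\le\beta\le\omega^2$, draw an $r\times r$ matrix $\mathbf C_{j\beta}$ with integer entries in $[-nq,nq]$.
2. Draw $h\times r$ matrices $O_{j\beta}$ and a $q\times r$ matrix $V$, all with orthonormal columns.
3. Draw an injection $\pi:\{0,\ldots,s\}\to\{0,\ldots,p\}$ with $\pi(0)=0$. Set block $\beta$ of predictor $\pi(j)$ equal to $O_{j\beta}\mathbf C_{j\beta}V^T$, and set all other predictors to zero.

Fix $\delta\in(0,1/2)$ and draw $\lambda$ uniformly from $[1-\delta,1]$. Put $Y_\lambda=\sqrt\lambda\,\mathbf Y/\sigma+\sqrt{1-\lambda}\,Z'$, where $\mathbf Y$ is the $n\times q$ response matrix and $Z'$ is simulated standard Gaussian noise. Our estimator $\hat f$ is represented by
$$\hat\Theta_\lambda=\frac{\int\Theta\exp(-\|Y_\lambda-\sqrt\lambda\Phi\Theta\|^2/2)\,\Pi(d\Theta)}{\int\exp(-\|Y_\lambda-\sqrt\lambda\Phi\Theta\|^2/2)\,\Pi(d\Theta)}.\tag{3}$$
Averaging over $(\lambda,Z')$ removes the randomization without increasing the risk.

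### 2.2 A Variational Problem

A *profile* $\tau$ is a finite measure on $[0,\infty)$ consisting of an atom $\tau\{0\}$ and a density $\tau(x)$. Its total mass is $|\tau|$. Integrals below involve the density only. With $\chi(u)=u-\log(1+u)$, define for $0\le m<1$
$$\gamma_\tau(m)=m\tau\{0\}+\int\chi(m\tau(x))\,dx,\qquad \phi_\tau(m)=\gamma_\tau(m)-q\chi(-m).$$
We have $\gamma_\tau'(m)=\tau\{0\}+\int m\tau^2/(1+m\tau)$ and $\phi_\tau'(m)=\gamma_\tau'(m)-qm/(1-m)$. Since $\gamma_\tau'(m)/m$ is nonincreasing, $\phi_\tau$ is unimodal. Its unique maximizer $m_\tau$ satisfies $\phi_\tau'(m_\tau)=0$. For two profiles $\tau,\zeta$, set
$$\mathcal K(\tau)=\max_m\phi_\tau(m),\qquad \mathcal D(\zeta|\tau)=\max_m\{\phi_\tau(m)+\gamma_\zeta(m)\}-\mathcal K(\tau),$$
$$\rho(\tau)=qm_\tau+\int\frac{\tau}{1+m_\tau\tau}=|\tau|-m_\tau\gamma_\tau'(m_\tau)=|\tau|-\frac{qm_\tau^2}{1-m_\tau}.\tag{4}$$

A *configuration* consists of an integer $0\le b\le s$ and profiles $\tau_i,\zeta_i$, $1\le i\le r$, with all $\zeta_i=0$ if $b=0$. Put $a=s+1-b$. The *value* of the configuration is $\sum_i\{\rho(\tau_i)+|\zeta_i|\}$. Let $\Psi$ be the supremum of the value subject to
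$$\sum_i\int\{(x/a)^{2d}\tau_i(x)+(x/b)^{2d}\zeta_i(x)\}\,dx\le Q,\tag{5}$$
$$\sum_i\mathcal D(\zeta_i|\tau_i)\le 2b\log p.\tag{6}$$
We call the left sides of (5) and (6) the *roughness* and the *divergence*. Let $\Psi^\circ$ be the supremum restricted to $b=0$.

The profile $\tau_i$ describes how the energy of factor $i$ is spread over the coefficients of $a$ predictors that can be located. The profile $\zeta_i$ does the same for $b$ predictors that cannot be located, whose energy is lost entirely. Atoms represent frequencies far below $K$. Constraint (6) says that the evidence for the second group, given the first, does not exceed the entropy of its positions.

### 2.3 Asymptotic Analysis

The integers $1\le r\le q$ and $1\le s\le p$ may depend on $n$, while $d,L,\sigma$ are fixed. We assume the following.

- **(c1)** The predictors are uniformly bounded and $E[\mathbf X_i\mathbf X_i^T|T_i]=\mathbf I$.
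- **(c2)** $\sup_t\sum_{k\le N}B_k(t)^2\le CN$ for all $N$. The weights are fixed and positive, with $w_k/k^{2d}\to1$ and $d>1/2$.
- **(c3)** The errors have i.i.d. $N(0,\sigma^2)$ entries and are independent of the design.
- **(c4)** $rn^{-1/(2d+1)}$ and $s^2K\log(pn)/n$ tend to zero faster than every power of $1/\log n$.

Condition (c2) covers periodic Sobolev classes with a uniform index and the trigonometric basis. For fixed $s$, the second part of (c4) is the condition $K\log(pK)/n\to0$ of Lian and Ma, strengthened only by a slowly growing factor.

**Theorem 1** *(Exact minimax risk). Under (c1)–(c4),*
$$\mathcal R_n=(1+o(1))\,\frac{\sigma^2\Psi}{n}.$$
*The maximal risk of the estimator (3) over $\mathcal F$ is at most $(1+o(1))(1-\delta)^{-1}\sigma^2\Psi/n$.*

Thus the estimator is asymptotically minimax when $\delta\to0$ slowly enough. To evaluate $\Psi$, let $\chi^{-1}$ be the inverse of $\chi$ on $[0,\infty)$ and define
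$$\Xi(z)=\max\Big[rq+z,\ \max_{1\le j\le r}\Big\{(r-j)q+jq\,\chi^{-1}\Big(\frac z{jq}\Big)\Big\}\Big].$$

**Theorem 2** *(Evaluation of the risk).*

1. *$\Psi\asymp\nu$.*
2. *If $rsK=o(\nu)$, in particular if $q/(sK)\to\infty$, then $\Psi\sim\Xi(2s\log p)$.*
3. *If $s\log p=o(\nu)$, then $\Psi\sim\Psi^\circ$.*

Taking $p=s$ shows that $\sigma^2\Psi^\circ/n$ is the asymptotic minimax risk when the relevant predictors are known. Part 3 is therefore an oracle property with constant one and no signal condition.

**Remark 1.** In the setting of part 2, adding the separate costs would give $rq+2s\log p$. For $r=1$, this equals $\Xi(2s\log p)$ exactly when $2s\log p\le(e-2)q$. In general, the $j$th term of $\Xi(z)$ is $rq+z(u-1)/\chi(u)$ with $u=\chi^{-1}(z/(jq))$. The ratio $(u-1)/\chi(u)$ is largest at the positive root $u_0\approx3.92$ of $(1+u)\log(1+u)=2u$, where it equals $1+1/u_0$. Hence, if $r\to\infty$ and $2s\log p\le\chi(u_0)rq$,
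$$\mathcal R_n\sim\frac{\sigma^2}{n}\,(rq+c_0\,s\log p),\qquad c_0=2+2/u_0\approx2.51 .$$

Under a signal condition, the oracle constant is available for every $p$ allowed by (c4). Compute $\hat f$ from $\lceil\delta n\rceil$ observations and keep the $s$ predictors $j\ge1$ with the largest $\sum_l\|\hat f_j^{(l)}\|^2$. Then recompute $\hat f$ from the remaining observations, using only these predictors and the intercept.

**Theorem 3** *(Variable selection). Assume (c1)–(c4). Suppose $f\in\mathcal F$ has exactly $s$ relevant predictors, and that $(n/\nu)\sum_l\|f_j^{(l)}\|^2\to\infty$ uniformly over them. Then the selected set is correct with probability tending to one. The expected loss restricted to that event is at most $(1+o(1))(1-\delta)^{-2}\sigma^2\Psi^\circ/n$.*

Lian and Ma require $\sum_l\|f_j^{(l)}\|^2$ to be of order $q$, whereas $\nu/n=o(q)$.

## 3 Conclusion and Discussion

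We have found the exact minimax risk when smoothing, rank reduction and variable selection are all needed. The proofs show that the worst case requires only two groups of predictors, one that can be located and one that cannot.

The exact constant needs more specific assumptions than a rate does. We use Gaussian errors, uncorrelated predictors and ellipsoids, whereas (2) allows sub-Gaussian errors, correlated predictors and Hölder classes. We make no claim about the constant in those settings, or for ranks of order $n^{1/(2d+1)}$ and larger. The estimator uses $r,s,d,\sigma$, and we do not know whether its risk can be attained in polynomial time.

## Appendix A: Proof for Theorem 2

Throughout, $C$ and $c$ are generic positive constants, $\ell=\log p$ and $\Delta=q+sK$. We begin with three lemmas on the variational problem.

**Lemma 1.**

(a) *For every $m\in[0,1)$, $\mathcal D(\zeta|\tau)\le\max_{m'\ge m}\{\phi_\tau(m')-\phi_\tau(m)+\gamma_\zeta(m')\}$, with equality at $m=m_\tau$.*

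(b) *If $\gamma'_{\tilde\tau}\le\gamma'_\tau$ and $\gamma_{\tilde\zeta}\le\gamma_\zeta$, then $m_{\tilde\tau}\le m_\tau$, $\rho(\tilde\tau)-|\tilde\tau|\ge\rho(\tau)-|\tau|$ and $\mathcal D(\tilde\zeta|\tilde\tau)\le\mathcal D(\zeta|\tau)$.*

(c) *The map $\lambda\mapsto\mathcal K(\lambda\tau)$ is convex with derivative $|\tau|-\rho(\lambda\tau)/\lambda$. Raising $q$ to $q'$ increases $\rho(\tau)$ by at most $2(q'-q)$.*

(d) *We have $\int_0^w\tau/(1+m_\tau\tau)\le2w+\sqrt{2wq}$. One can delete the densities of $\tau$ on $(0,w]$ and of $\zeta$ on $(0,w']$, and enlarge the atoms, so that $|\zeta|$ is unchanged, $\rho(\tau)$ falls by at most $2w+\sqrt{2wq}$, and $\mathcal D(\zeta|\tau)$ rises by at most $\sqrt{w'|\zeta|}$.*

**Proof of Lemma 1.** (a) Let $m'$ maximize $\phi_\tau+\gamma_\zeta$. If $m'\ge m$, use $\mathcal K(\tau)\ge\phi_\tau(m)$. Otherwise $\mathcal D\le\gamma_\zeta(m')\le\gamma_\zeta(m)$. Equality at $m_\tau$ follows from the definition.

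(b) Use unimodality, the last expression in (4), and (a) at $m=m_\tau$.

(c) The function $\gamma_{\lambda\tau}(m)=\gamma_\tau(\lambda m)$ is convex in $\lambda$, and the envelope theorem gives the derivative. Next let $m'\le m$ be the maximizers for $q'$ and $q$. We may assume $m>0$. With $y=\gamma_\tau'(m)/m$, we have $q=(1-m)y$, $q'\ge(1-m')y$ and $\gamma'_\tau(m')\ge m'y$. By (4), $\rho$ increases by at most $(m^2-m'^2)y\le2(q'-q)$.

(d) Put $m=m_\tau$. If $m\ge1/2$, the integrand is at most 2. Otherwise use Cauchy–Schwarz and $\int\tau^2/(1+m\tau)\le q/(1-m)\le2q$.

Enlarge the atom of $\tau$ by $\int_0^wm\tau^2/(1+m\tau)$. The new $\gamma_\tau'$ is no smaller on $[0,m]$ and no larger on $[m,1)$. So $m_\tau$ is unchanged and, by (a), $\mathcal D$ does not increase. For $\zeta$, move all deleted mass to the atom. This increases $\gamma_\zeta$ by at most $\int_0^{w'}\log(1+\zeta)\le\sqrt{w'|\zeta|}$. $\Box$

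The function $t\mapsto mt^2/(1+mt)$ is increasing, convex and at most $t$. Thus (b) applies when we delete mass, average a density, or spread an atom over an empty interval.

**Lemma 2.** *A configuration satisfying (5) with divergence at most $z$ has value at most $\Xi(z)+Cr(sK+\sqrt{qsK})\le C(\nu+z)$.*

**Proof of Lemma 2.** For one factor, write $m=m_\tau$, $u=|\zeta|/q$ and $x=\{\mathcal D(\zeta|\tau)+\int\log(1+\zeta)\}/q$. Take $1-m'=t(1-m)$ with $0<t\le1$. Convexity of $\gamma_\tau$ gives $\phi_\tau(m')-\phi_\tau(m)\ge q(1-t+\log t)$. Also $\gamma_\zeta(m')\ge m'|\zeta|-\int\log(1+\zeta)$. The choice $t=1/\{1+(1-m)u\}$ yields
$$x\ge u-\log\{1+(1-m)u\}.$$
For fixed $y=m+u>1$, the derivative of the right side in $m$ has the sign of $m(y-1-m)$. Its minimum over $[0,1]$ is therefore at an endpoint, so $x\ge\min\{\chi(y),y-1\}$. In all cases, then,
$$m+u\le\max\{1+x,\chi^{-1}(x)\}.$$
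Since $\chi^{-1}$ is concave with slope at least one, summing over factors gives
$$\sum_i(qm_{\tau_i}+|\zeta_i|)\le\Xi\Big(z+\sum_i\int\log(1+\zeta_i)\Big).$$

Apply $\log(1+u)\le tu+\log_+(1/t)$ at each point $x$ with $t=(x/(bK))^{2d}$. By (5), $\sum_i\int\log(1+\zeta_i)\le CrsK$. The function $\chi^{-1}$ is subadditive and $\chi^{-1}(x)\le x+\sqrt{2x}$, so
$$\Xi(z+z')\le\Xi(z)+z'+\sqrt{2rqz'}.\tag{7}$$
Finally, Lemma 1(d) on $(0,aK]$ and (5) beyond $aK$ give $\sum_i\int\tau_i/(1+m_{\tau_i}\tau_i)\le Cr(sK+\sqrt{qsK})$. $\Box$

**Lemma 3.** *Suppose a configuration satisfies (5) with $x/a$ and $x/b$ replaced by $(x/a-\epsilon K)_+$ and $(x/b-\epsilon K)_+$. Suppose its divergence, computed with some $q'\in[q,q+\epsilon\Delta]$ in place of $q$, is at most $2b\ell+\epsilon(\nu+\sum_i|\zeta_i|)$. Then its value computed with $q'$ is at most $\Psi+o_\epsilon(1)\nu$. Here $o_\epsilon(1)\to0$ as $\epsilon\to0$, uniformly in $n$.*

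**Proof of Lemma 3.** Apply Lemma 1(d) with $w=a\epsilon K$ and $w'=b\epsilon K$, and translate the densities to the left by $w$ and $w'$. Now (5) holds. The value has fallen by at most $C\sqrt\epsilon\,\nu$, and the divergence has risen by at most $(\epsilon\nu\sum_i|\zeta_i|)^{1/2}$. For small $\epsilon$, Lemma 2 then forces $\sum_i|\zeta_i|$ and the value to be at most $C\nu$.

Next we return to $q$. If $q\ge\sqrt\epsilon\Delta$, let $t=q'/q\le1+\sqrt\epsilon$. Replace each density by its composition with $x\mapsto tx$, and divide each atom by $t$. The new value and divergence, computed with $q$, are the old ones divided by $t$, and the roughness does not increase.

If $q<\sqrt\epsilon\Delta$, then $q'\le2\sqrt\epsilon\Delta$. Taking $m'=1-\epsilon(1-m_\tau)$, and showing the dependence on $q$ by a subscript,
$$\mathcal D_{q'}(\zeta|\tau)+q'\log(1/\epsilon)\ge\gamma_\zeta(1-\epsilon)\ge\mathcal D_q((1-\epsilon)\zeta|\tau).$$
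In this case we multiply each $\zeta_i$ by $1-\epsilon$ and use Lemma 1(c). In both cases we lose $o_\epsilon(1)\nu$ in value, and the divergence is at most $2b\ell+\theta^4\nu$ for some $\theta=o_\epsilon(1)$.

If $2b\ell\ge\theta^2\nu$, divide each $\zeta_i$ by $1+\theta^2$. Then (6) holds, because $\mathcal D$ is convex in $\zeta$ and vanishes at zero.

Otherwise the divergence is at most $2\theta^2\nu$. Let $\tau\oplus\zeta$ be obtained by adding the atoms and placing the densities on disjoint sets. With $\lambda=1-\theta$, Lemma 1(c) gives
$$|\tau|+|\zeta|-\frac{\rho(\lambda(\tau\oplus\zeta))}\lambda\le\frac{\mathcal D(\zeta|\tau)+\mathcal K(\tau)-\mathcal K(\lambda\tau)}\theta\le\frac{\mathcal D(\zeta|\tau)}\theta+|\tau|-\rho(\tau).$$
Define $\bar\tau$ by adding the atoms and setting $\bar\tau((s+1)x)=\{a\tau(ax)+b\zeta(bx)\}/(s+1)$. Lemma 1(b) gives $\rho(\lambda\bar\tau)\ge\rho(\lambda(\tau\oplus\zeta))$. The profiles $\lambda\bar\tau_i$ satisfy (5) with $b=0$, so
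$$\Psi^\circ\ge(1-\theta)\sum_i\{\rho(\tau_i)+|\zeta_i|-\mathcal D(\zeta_i|\tau_i)/\theta\}.\tag{8}$$
This completes the proof. $\Box$

**Proof of Theorem 2.** Take $b=s$, $z=2s\ell$ and purely atomic profiles. For these, $\rho(\tau)=q|\tau|/(q+|\tau|)$, $\mathcal D(\zeta|\tau)\le|\zeta|$ and $\mathcal D(\zeta|0)=q\chi(|\zeta|/q)$. Letting all $|\tau_i|\to\infty$ with $\sum_i|\zeta_i|=z$ gives the value $rq+z$. For the $j$th term of $\Xi$, take $\tau_i=0$ and $|\zeta_i|=q\chi^{-1}(z/(jq))$ for $i\le j$, and take $\zeta_i=0$ and $|\tau_i|\to\infty$ for $i>j$. Thus $\Psi\ge\Xi(2s\ell)$.

Taking $b=0$ and $\tau_i=1_{(0,csK)}$ gives $\Psi\ge crsK/2$. With Lemma 2, this proves parts 1 and 2. Inequality (8) holds for every configuration satisfying (5) and every $\theta\in(0,1)$, which gives part 3. $\Box$

## Appendix B: Proof for Theorems 1 and 3

The letter $Z$ denotes a standard Gaussian matrix. Asymptotic statements are proved along arbitrary sequences and are therefore uniform. By (c4), $q\le n^{2d+1}$, so all signals and losses below are bounded by a power of $n$. We call events of probability $O(e^{-n^c})$ negligible.

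For a random matrix $\Theta$, let $I(\lambda)$ be the mutual information between $\Theta$ and $\sqrt\lambda\Theta+Z$. Let $\mathrm{KL}(\lambda)$ be the Kullback–Leibler divergence of the law of $\sqrt\lambda\Theta+Z$ from that of $Z$. We use four standard facts.

- **(F1)** $I$ is concave, $2I'$ is the minimum mean squared error, and $2I(\lambda)+2\mathrm{KL}(\lambda)=\lambda E\|\Theta\|^2$ (Guo et al., 2005).
- **(F2)** Let $Y$ be data, $\xi$ a discrete variable, and $\tilde\Theta$ a function of $(Y,\xi)$. A further observation $\sqrt\theta\,\Theta+Z'$ with fresh noise increases the information by at most $\mathrm{Ent}(\xi|Y)+\frac\theta2E\|\Theta-\tilde\Theta\|^2$, where Ent is entropy. This follows from the chain rule and (F1) applied given $(Y,\xi)$.
- **(F3)** For coupled $\Theta_0,\Theta_1$, the values of $I(1)$ differ by at most $(E\|\Theta_1-\Theta_0\|^2\max_tE\|\Theta_t\|^2)^{1/2}$. Indeed, along the segment $\Theta_t$ the derivative is $E\langle\Theta_1-\Theta_0,\Theta_t-E[\Theta_t|\Theta_t+Z]\rangle$ (Palomar and Verdú, 2006).
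- **(F4)** For $N\ge k$, all singular values of an $N\times k$ standard Gaussian matrix are within $\sqrt k+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

We also need the matrix Chernoff bound (Tropp, 2012). A sum of independent positive semidefinite $N\times N$ matrices of operator norm at most $u$, with mean $\mathbf I$, deviates from $\mathbf I$ by more than $t<1$ with probability at most $2Ne^{-t^2/(3u)}$. Let $\Phi_S$ contain the columns of the intercept and of a set $S$ of predictors. With $u=CsH/n$, a union bound gives
$$\max_{|S|\le3s}\|\Phi_S^T\Phi_S-\mathbf I\|_{op}\le\epsilon_n:=C\{s^2H\log(pn)/n\}^{1/2}.\tag{9}$$
For large $C$, the failure probability is below any prescribed power of $1/n$, so we may assume (9).

The first lemma compares the regression with direct observation of $\Theta$. Call a prior $\Pi'$ *regular* if it has the following two properties.

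- It is an equally weighted mixture of at most $e^\nu$ laws, each invariant under a group of isometries acting transitively on its support.
- Its matrices have rank at most $r$, norm at most $n^C$, and at most $s$ nonzero predictors besides the intercept.

Fix $\Theta$ in its support, a matrix $R$, and $\lambda\in[1/2,1]$. For data $\sqrt\lambda(\Phi\Theta+R)+Z$, define $\hat\Theta_\lambda$ by (3) with prior $\Pi'$. Writing $D=\Theta'-\Theta$, put
$$\iota=-\log\int\exp\Big\{\sqrt\lambda\langle Z,\Phi D-R\rangle-\frac\lambda2\|\Phi D-R\|^2\Big\}\Pi'(d\Theta'),\qquad\mathcal J(\lambda)=E\iota .$$
Let $\mathcal J_0$ denote $\mathcal J$ for $\Phi=\mathbf I$ and $R=0$.

**Lemma 4.** *Let $\Pi'$ be regular and $\varrho^2=\nu\omega\log n+\|R\|^2$. For any $\Phi$ satisfying (9),*
$$|\mathcal J(\lambda)-\mathcal J_0(\lambda)|+\big|2\mathcal J'(\lambda)-E\|\hat\Theta_\lambda-\Theta\|^2\big|\le C(1+\epsilon_n\varrho^2+\varrho\|R\|).$$
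*If $R=0$, then $P(|\iota-E\iota|>\epsilon\nu)\le C\exp\{-c\epsilon^2\nu/(\omega\log n)\}$ for fixed $\epsilon>0$ and large $n$.*

**Proof of Lemma 4.** The admissible matrices are covered by $p^sn^{Cr(q+sH)}$ sets of diameter one. By transitivity, $\Pi'(\|D\|\le1)\ge e^{-C\varrho^2}$.

For each support, $\sup_D|\langle Z,\Phi D\rangle|/\|D\|$ is a 2-Lipschitz function of $Z$. Its mean is at most $C\sqrt{r(q+sH)}$ by (F4). Gaussian concentration and a union bound show that the supremum over all supports is at most $C\varrho$, except with probability $e^{-\nu}$.

On this event, the part of the exponent that depends on $D$ is at most $C\varrho\|D\|-\|D\|^2/8$, and is at least $-C\varrho$ on the unit ball. So the posterior mass of $\{\|D\|>C'\varrho\}$ is at most $e^{-\varrho^2}$ for large $C'$. Restricting the integral to $\|D\|\le C'\varrho$ therefore changes $\iota$ by $O(1)$ on this event. It also changes $E\iota$ by $O(1)$, by Cauchy–Schwarz and the polynomial bound on $\|D\|$. Likewise, the posterior mean of $\|D\|^2$ has expectation $O(\varrho^2)$.

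The restricted $\iota$ is $C\varrho$-Lipschitz in $Z$, which gives the tail bound. On the restricted set, the covariances of $\langle Z,\Phi D-R\rangle$ and $\langle Z,D\rangle$ differ by at most $C(\epsilon_n\varrho^2+\varrho\|R\|)$, and so do the nonrandom terms. By Gaussian interpolation, the expected log-integrals for two centered Gaussian processes differ by at most the largest difference of their covariances. This bounds $\mathcal J-\mathcal J_0$.

Finally, Gaussian integration by parts gives $2\mathcal J'=E\|\Phi(\hat\Theta_\lambda-\Theta)-R\|^2$. Write this squared norm as the mean inner product of two independent posterior draws and apply (9). $\Box$

The next three lemmas share the following setting. Let $\Theta=UV^T$ be $N\times q$, with $V^TV=\mathbf I_r$ and $\|\Theta\|\le n^C$. Its rows form a bounded number of blocks of sizes $h_\beta$, where $h_{\min}\ge n^c$ and $r\log n=o(h_{\min})$. The matrix $\Theta$ may be random, but the matrices $S_\beta=U_\beta^TU_\beta$ are nonrandom. Fix $\eta\in(0,1/40)$, take any $\Delta'\ge q+N$, and put $q'=q+\eta\Delta'$. Define
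$$\mathcal E_\beta(M)=S_\beta(\mathbf I+MS_\beta/h_\beta)^{-1},\qquad\Gamma_\beta=S_\beta-\mathcal E_\beta,\qquad\Gamma=\sum_\beta\Gamma_\beta,$$
$$\varphi(M)=\sum_\beta\{{\rm tr}(MS_\beta)-h_\beta\log\det(\mathbf I+MS_\beta/h_\beta)\}+q'\{(1+\eta){\rm tr}M+\log\det(\mathbf I-M)\}.$$
For invertible $S_\beta$, $\mathcal E_\beta(M)=(S_\beta^{-1}+M/h_\beta)^{-1}$. By continuity, $\mathcal E_\beta$ is always decreasing and convex in the semidefinite order, and $\mathcal E_\beta(M)\preceq h_\beta M^{-1}$. Moreover, for any matrix $A$ with $r$ rows,
$$x^T\mathcal E_\beta(AA^T)x=\min_y\{(x-Ay)^TS_\beta(x-Ay)+h_\beta\|y\|^2\}.\tag{10}$$

**Lemma 5.** *The function $\varphi$ has a unique maximizer $M_*$ on $0\preceq M\prec\mathbf I$. For large $n$, from $Y=\Theta+Z$ and independent randomness one can form a list of at most $e^{40\eta r\Delta'}$ matrices with the following property. With probability at least $1-Ce^{-ch_{\min}}$, the list contains $\tilde\Theta$ such that, for every set $\mathcal B$ of blocks,*
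$$\|\tilde\Theta_{\mathcal B}-\Theta_{\mathcal B}\|^2\le\sum_{\beta\in\mathcal B}{\rm tr}\{S_\beta-M_*\Gamma_\beta(M_*)\}+\eta r\Delta'.$$

**Proof of Lemma 5.** *The maximizer.* Let $F(M)=\mathbf I-\{(1+\eta)\mathbf I+\Gamma(M)/q'\}^{-1}$. This map is increasing and concave, and $F(0)=\frac\eta{1+\eta}\mathbf I$. The gradient of $\varphi$ is $\Gamma(M)+q'\{(1+\eta)\mathbf I-(\mathbf I-M)^{-1}\}$. A maximizer $M_*$ exists, and the gradient there is negative semidefinite. Hence $M_*\succeq F(M_*)\succ0$, so $M_*$ is interior and $F(M_*)=M_*$.

Concavity gives $F((1-\theta)M_*)\succeq\{1-\theta/(1+\eta)\}M_*$ for $0\le\theta\le1$. Thus any positive semidefinite sequence with $M_t\succeq F(M_{t-1})$ satisfies
$$M_t\succeq\{1-(1+\eta)^{-t}\}M_*.\tag{11}$$
Applying this to constant sequences proves uniqueness.

*A starting subspace.* Condition on $(U,V)$. Let $k=\lceil20\eta\Delta'\rceil$ and draw a standard Gaussian $q\times k$ matrix $W$. Take a $1/2$-net, of size at most $5^{kr}$, of the operator-norm unit ball of $R^{k\times r}$. By (F4), except with probability $Ce^{-c\Delta'}$, we have $\|W\|_{op}\le2\sqrt{\Delta'}$ and the singular values of $V^TW$ lie in $[0.97\sqrt k,1.03\sqrt k]$.

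For a net point $A$ close to the matrix of right singular vectors, the smallest singular value of $V^TWA$ is at least $0.455\sqrt k$. So $\mathcal V_0={\rm span}(WA)$ satisfies $V^TP_{\mathcal V_0}V\succeq\eta\mathbf I$, where $P$ denotes orthogonal projection. This choice is independent of $Z$, and we condition on it.

*Iteration.* Put $\mathcal U_0=\{0\}$ and
$$\mathcal U_t=\bigoplus_\beta Y_\beta\mathcal V_{t-1},\qquad\mathcal V_t=\mathcal V_{t-1}+Y^T\mathcal U_t,\qquad M_t=V^TP_{\mathcal V_t}V.$$
Stop at the first $t_0$ with $(1+\eta)^{t_0-1}\ge1+4\eta^{-4}$. All these spaces have dimension $O(r)$. They are built by successively evaluating $Zx$ and $Z^To$ on orthonormal vectors $x$ and orthonormal vectors $o$, each determined by earlier evaluations. Given the past, $Z$ is still standard Gaussian on the orthogonal complements of the vectors already used.

For a new $x\in\mathcal V_{t-1}$, add independent standard Gaussian noise in $\mathcal U_{t-1}$ to $P^\perp_{\mathcal U_{t-1}}Zx$. The result $g$ is standard Gaussian and independent of the past, and $Zx-g\in\mathcal U_{t-1}$. Do the same for each $Z^To$, with $\mathcal V_{t-1}$ in place of $\mathcal U_{t-1}$. We obtain
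$${\rm span}(U_\beta V^TX_t+G_{\beta,t})\subset Y_\beta\mathcal V_{t-1},\qquad{\rm span}(VU^TO_t+G'_t)\subset\mathcal V_t .$$
Here $X_t$ and $O_t$ are the orthonormal bases of $\mathcal V_{t-1}$ and $\mathcal U_t$. The matrices $G_{\beta,t}$ and $G'_t$ are initial columns of standard Gaussian matrices $G_\beta$ and $G'$ with a nonrandom number $O(r)$ of columns.

Apply (F4) to $G_\beta$, to $G'$, and to their projections on the fixed spaces ${\rm span}(U_\beta)$ and ${\rm span}(P^\perp_{\mathcal V_0}V)$. With the stated probability, for all $x,y$,
$$\|U_\beta x-G_\beta y\|^2\le(1+\eta^4/2)(\|U_\beta x\|^2+h_\beta\|y\|^2),$$
$$\|P_{\mathcal V_0}^\perp(Vx-G'y)\|^2\le\frac{\|x\|^2}{1+\eta+\eta^2}+q'\|y\|^2 .$$
The second bound uses $1-\eta<(1+\eta+\eta^2)^{-1}$. Bounding distances to the two spans by (10), and using $M_{t-1}\succeq\eta\mathbf I$, we get
$$U_\beta^TP_{\mathcal U_t}U_\beta\succeq\Gamma_\beta(M_{t-1})-\tfrac12\eta^3h_\beta\mathbf I,\qquad\mathbf I-M_t\preceq\{(1+\eta+\eta^2)\mathbf I+U^TP_{\mathcal U_t}U/q'\}^{-1}.\tag{12}$$
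Since $\eta^3N\le\eta^2q'$, it follows that $M_t\succeq F(M_{t-1})$.

Now use (11), $M_*\succeq\eta\mathbf I/2$ and $\mathcal E_\beta((1-\theta)M_*)\preceq\mathcal E_\beta(M_*)/(1-\theta)$. With (12) and the choice of $t_0$, they give
$$U_\beta^TP_{\mathcal U_{t_0}}U_\beta\succeq\Gamma_\beta(M_*)-\eta^3h_\beta\mathbf I,\qquad\text{and then}\qquad M_{t_0}\succeq M_* .$$
The squared error of $P_{\mathcal U_{t_0}}\Theta P_{\mathcal V_{t_0}}$ on block $\beta$ is ${\rm tr}S_\beta-{\rm tr}(U_\beta^TP_{\mathcal U_{t_0}}U_\beta M_{t_0})$. This is at most ${\rm tr}\{S_\beta-M_*\Gamma_\beta(M_*)\}+\eta^3rh_\beta$.

Rounding its $O(r^2)$ coordinates to integers adds $O(r^2)$ to the error. Listing all net points and all possible rounded coordinates gives logarithmic size $kr\log5+O(r^2\log n)\le40\eta r\Delta'$. $\Box$

Now multiply the blocks in a set $\mathcal B$ by $\sqrt\lambda$ and leave the others unchanged. Let $\kappa(\lambda)$ be the resulting maximum of $\varphi$. Let $\mathrm{KL}_{\mathcal B}(\lambda)$ be the resulting divergence of the data from pure noise.

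**Lemma 6.** *For fixed $0\le\lambda_1\le\lambda_2$ and large $n$, with $C$ depending only on $\lambda_2$,*
$$2\mathrm{KL}_{\mathcal B}(\lambda_2)-2\mathrm{KL}_{\mathcal B}(\lambda_1)\ge\kappa(\lambda_2)-\kappa(\lambda_1)-C\sqrt\eta\,(\|\Theta_{\mathcal B}\|^2+r\Delta').$$

**Proof of Lemma 6.** The function $\kappa$ is convex. By the envelope theorem, $\lambda\kappa'(\lambda)=\sum_{\beta\in\mathcal B}{\rm tr}\{M_*\Gamma_\beta(M_*)\}$, evaluated for the rescaled signal. Let $\theta=\sqrt\eta$ and $\lambda\ge\theta$. Apply (F2) to $\Theta_{\mathcal B}$, with $\xi$ the index of the best matrix in the list of Lemma 5. By (F1),
$$2\mathrm{KL}_{\mathcal B}(\lambda+\theta)-2\mathrm{KL}_{\mathcal B}(\lambda)\ge\theta\kappa'(\lambda)-C\eta r\Delta'.$$
Sum over a grid of mesh $\theta$. Both $\kappa'$ and $2\mathrm{KL}_{\mathcal B}'$ lie in $[0,\|\Theta_{\mathcal B}\|^2]$, and $\kappa'$ is monotone. So the end intervals and the discretization cost at most $C\theta\|\Theta_{\mathcal B}\|^2$. $\Box$

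The matrices $S_\beta$ need not commute. The next lemma shows that scalar profiles nevertheless suffice.

**Lemma 7.** *Let $M_*$ be computed from the blocks outside $\mathcal B$, and let $e_1,\ldots,e_r$ be any orthonormal eigenbasis of it. Let $\tau_i$ have a step of length $h_\beta$ and mass $e_i^TS_\beta e_i$ for each $\beta\notin\mathcal B$. Define $\zeta_i$ likewise from $\beta\in\mathcal B$. Then, with $q'$ in place of $q$,*
$$\sum_{\beta\notin\mathcal B}{\rm tr}\{S_\beta-M_*\Gamma_\beta(M_*)\}\le\sum_i\rho(\tau_i),\qquad\kappa(1)-\kappa(0)\ge\sum_i\mathcal D(\zeta_i|\tau_i).$$

**Proof of Lemma 7.** Let $M'=\sum_im_i'e_ie_i^T$. In (10), take $A=M'^{1/2}$ and $x=e_i$, and restrict $y$ to multiples of $e_i$. This gives
$$\sum_{\beta\notin\mathcal B}e_i^T\Gamma_\beta(M')e_i\ge\gamma'_{\tau_i}(m_i'),\qquad\sum_{\beta\in\mathcal B}e_i^T\Gamma_\beta(M')e_i\ge\gamma'_{\zeta_i}(m_i').\tag{13}$$
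Let $m_i$ be the eigenvalues of $M_*$. At $M'=M_*$, the first sum equals $q'\{m_i/(1-m_i)-\eta\}$. Hence $\phi_{\tau_i}'(m_i)<0$, so $m_i\ge m_{\tau_i}$. The first claim follows from (13) and (4).

For $m_i'\ge m_i$, integrate the first inequality of (13) from $M_*$ to $M'$ and the second from $0$ to $M'$. We obtain
$$\kappa(1)-\kappa(0)\ge\sum_i\{\phi_{\tau_i}(m_i')-\phi_{\tau_i}(m_i)+\gamma_{\zeta_i}(m_i')\}.$$
Maximize over the $m_i'$ and use Lemma 1(a). $\Box$

**Lemma 8.** *Generate $\Theta$ by steps 2 and 3 of Section 2.1 from fixed real matrices $\mathbf C_{j\beta}$, with $\|\Theta\|\le n^C$ and $\sum_{j,\beta}\{(\beta-1)h\}^{2d}\|\mathbf C_{j\beta}\|^2\le Q$. For fixed $\lambda>1$,*
$$2I(\lambda)-2I(1)\le(\lambda-1)\Psi+o(\nu).$$

**Proof of Lemma 8.** Fix a small $\epsilon$. Group the frequencies into bands of length $\bar h=h\lfloor\epsilon K/h\rfloor\sim\epsilon K$, and keep the first $\lceil\epsilon^{-2}\rceil$ bands. The remaining rows have squared norm at most $C\epsilon\nu$. We estimate them by zero and ignore them below. Let $Y=\Theta+Z$.

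*Locating some of the predictors.* For $0\in A\subset\{0,\ldots,s\}$, let $\Theta_A$ collect the signals of the predictors $\pi(j)$, $j\in A$. Let $\mathcal L_A$ be the density of $\Theta_A+Z$ relative to pure noise. For an injection $\pi':A\to\{0,\ldots,p\}$ fixing $0$, put
$$v(A,\pi')=p^{-|A|}\mathcal L_A\big((Y_{\pi'(j)})_{j\in A}\big).$$
Let $A_*$ maximize $v(A,\pi|_A)$, and let $v_*$ be the maximum. We claim that
$$\mathrm{Ent}(A_*,\pi|_{A_*}\mid Y)\le\log E\sum_{A,\pi'}\frac{v(A,\pi')}{v_*}\le s\log(s+2).\tag{14}$$
The first inequality follows by coding with the normalized weights $v$ and applying Jensen's inequality.

For the second, condition on $\pi$. Each $j\ge1$ is absent from $A$, is sent to a null position, or is sent to one of the $s$ true positions. This gives at most $(s+2)^s$ patterns. Fix one, let $A_1\ni0$ be the indices sent to true positions, and write $\pi'(A_1)=\pi(A_2)$.

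Integrate over the null data, on which $v_*$ does not depend. Each $\mathcal L_A$ becomes $\mathcal L_{A_1}$, and the pattern has at most $p^{|A|-|A_1|}$ terms. Also $v_*\ge p^{-|A_1|}\mathcal L_{A_2}$. The pattern therefore contributes at most $E(\mathcal L_{A_1}/\mathcal L_{A_2})$, with both densities evaluated on the data at $\pi(A_2)$. This expectation is one, because $\mathcal L_{A_2}$ is the true density of those data. This proves (14).

*The remaining predictors have small divergence.* For each $A$, let $a=|A|$ and $b=s+1-a$. Pool each band over $A$ into one block. Likewise pool each band over $A^c$, and let these blocks form $\mathcal B$. Take $\Delta'=q+(s+1)\lceil\epsilon^{-2}\rceil\bar h$, and take $\eta$ small enough in terms of $\epsilon$. Lemma 7 attaches to $A$ a nonrandom configuration with $\sum_i|\zeta_i|=\|\Theta_{A^c}\|^2$. It satisfies the roughness condition of Lemma 3.

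At the true positions, $\log\mathcal L_A=\frac12\|\Theta_A\|^2+\langle Z_A,\Theta_A\rangle-\iota_A$, where $\iota_A$ is as in Lemma 4 for the law of $\Theta_A$. By transitivity, its conditional mean does not depend on $\Theta_A$. Since $s=o\{\nu/(\omega\log n)\}$, we can apply the tail bound of Lemma 4 to all $A$ at once. The same holds for the Gaussian variables $\langle Z_{A^c},\Theta_{A^c}\rangle$. Lemmas 6 and 7 bound the means. Thus, outside a negligible event, for all $A$,
$$2\log\mathcal L_{\{0,\ldots,s\}}-2\log\mathcal L_A\ge\sum_i\mathcal D_{q'}(\zeta_i|\tau_i)-\epsilon(\nu+\|\Theta_{A^c}\|^2).$$
For $A=A_*$, the left side is at most $2b\ell$. By Lemma 3, the configuration attached to $A_*$ has value at most $\Psi+o_\epsilon(1)\nu$.

*Estimation.* Apply Lemma 5 to $\Theta_A$ for each $A$. The total failure probability is at most $\sum_{a\ge1}Cs^ae^{-ca\bar h}$, which is negligible. Let $\xi$ consist of $A_*$, $\pi|_{A_*}$ and the index of the best matrix in the corresponding list. Use that matrix at the positions $\pi(A_*)$, and zero elsewhere.

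By Lemma 7, the mean squared error is at most $\Psi+o_\epsilon(1)\nu$. By (14), the conditional entropy of $\xi$ is at most $s\log(s+2)+40\eta r\Delta'\le\epsilon\nu$ for large $n$. Apply (F2) and let $\epsilon\to0$. $\Box$

For the lower bound, put $h_0=\lceil(rn^{1/(2d+1)})^{1/2}\rceil$. By (c4), $r\log n=o(h_0)$ and $h_0=o(n^{1/(2d+1)})$.

**Lemma 9.** *Let $\Theta=UV^T$ be a stack of blocks $O\mathbf CV^T$ in known positions. The matrices $O$ and $V$ are independent and uniform, each $O$ has at least $h_0$ rows, and each $\mathbf C$ is fixed and diagonal. Suppose the pairs (block size, $\mathbf C$) take boundedly many values, there are $O(\Delta)$ rows, and $\|\Theta\|^2=O(r\Delta)$. For each block, let $\tau_i$ have a step of that length and of mass $\mathbf C_{ii}^2$. Then*
$$2\mathrm{KL}(1)=\sum_i\mathcal K(\tau_i)+o(r\Delta).$$

**Proof of Lemma 9.** By (F3), deleting the factors with $|\tau_i|<\epsilon\Delta$ changes both sides by $O(\sqrt\epsilon\,r\Delta)$. So we may assume $|\tau_i|\ge\epsilon\Delta$ for all remaining $i$. Put $e(\lambda)=2\mathrm{KL}(\lambda)-\sum_i\mathcal K(\lambda\tau_i)$.

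Pool blocks of equal type, and let $\mathcal B$ contain all blocks. By uniqueness and sign symmetry, $M_*$ is diagonal. The first claim of Lemma 7, applied to all of $\sqrt\lambda\Theta$, and Lemma 1(c) give
$$\kappa'(\lambda)\ge\frac d{d\lambda}\sum_i\mathcal K(\lambda\tau_i)-2\eta r\Delta'/\lambda .$$
Use this for $\lambda\ge\sqrt\eta$ in Lemma 6, and let $\eta\to0$. For fixed $\Lambda>1$, we obtain
$$-o(r\Delta)\le e(1)\le e(\Lambda)+o(r\Delta).$$
It remains to show that $e(\Lambda)\le C\Lambda^{-1/2}r\Delta+o(r\Delta)$ for large $\Lambda$.

Let $Y=\sqrt\Lambda\Theta+Z$. Choosing $1-m=q/(\Lambda|\tau_i|)$ in the definition of $\mathcal K$ gives
$$\Lambda|\tau_i|-\mathcal K(\Lambda\tau_i)\le\int\log(1+\Lambda\tau_i)+q\log\frac{\Lambda|\tau_i|}q+\frac{q^2}{\Lambda|\tau_i|}.\tag{15}$$
The last terms sum to $O(r\Delta/\Lambda)$. We compare the others with $I(\Lambda)=I(U;Y|V)+I(V;Y)$.

Write each $O$ as $G(G^TG)^{-1/2}$, where $G$ is Gaussian with columns of unit expected squared norm. By (F4), $E\|(O-G)\mathbf C\|^2=o(\|\mathbf C\|^2)$. Hence (F3) gives $2I(U;Y|V)=\sum_i\int\log(1+\Lambda\tau_i)+o(r\Delta)$. If $q=o(\Delta)$, the middle terms of (15) sum to $o(r\Delta)$ by Jensen's inequality, and we are done.

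Passing to a subsequence, we may therefore assume $q\ge c\Delta$, so that $r=o(q)$. Let $P$ and $P_L$ project on the leading $r$ right and left singular vectors of $Y$. Then $\|P_L^\perp Y\|_{op}\le\|Z\|_{op}$, so the columns $u_i$ of $U$ satisfy $\sqrt\Lambda\|P_L^\perp u_i\|\le2\|Z\|_{op}$. For $x_i=u_i/(\sqrt\Lambda|\tau_i|)$, the $i$th column of $V$ is $v_i=Y^Tx_i-Z^Tx_i$. Since $P^\perp Y^T=Y^TP_L^\perp$,
$$\|P^\perp v_i\|\le\|Z^Tx_i\|+2\|Z\|_{op}^2/(\Lambda|\tau_i|).$$
Represent $V$ as above by independent Gaussian columns $g_i$. Uniformly in $i$,
$$d_i:=E\|P^\perp g_i\|^2\le(1+C\Lambda^{-1/2})\,q/(\Lambda|\tau_i|)+o(1).$$
The Gaussian maximum entropy bound, applied on the ranges of $P$ and $P^\perp$, gives $2I(g_i;Y)\ge(q-r)\log(1/d_i)-o(q)$. Independence gives $I(V;Y)\ge\sum_iI(g_i;Y)$. Since $\sum_i|\tau_i|=O(rq)$,
$$2I(V;Y)\ge\sum_iq\log(\Lambda|\tau_i|/q)-C\Lambda^{-1/2}r\Delta-o(r\Delta).$$
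Together with (15) and (F1), this bounds $e(\Lambda)$ as required. $\Box$

**Lemma 10.** *For fixed $\lambda\in(1/2,1)$ and small $\epsilon>0$, there is a regular prior whose matrices have rows $\theta_{jk}$ with $\sum_{j,k}w_k\|\theta_{jk}\|^2\le(1+o(1))Q$, and for which*
$$2I(1)-2I(\lambda)\ge(1-\lambda)\Psi-C\sqrt\epsilon\,\nu-o(\nu).$$
*The constant $C$ does not depend on $\epsilon$.*

**Proof of Lemma 10.** Suppose first that $s\ell=O(r\Delta)$. Start from a configuration satisfying (5) and (6) with value at least $\Psi-\epsilon\nu$. We refer to $x/a$ and $x/b$ as the frequencies of $\tau_i$ and $\zeta_i$. With $\bar h=\lfloor\epsilon K\rfloor$, make the following changes.

1. Remove the densities at frequencies up to $2\bar h$ by Lemma 1(d).
2. Cap the atom of each $\tau_i$ at $q/\epsilon$. A capped profile has $m_{\tau_i}\ge1-\epsilon$, so the first expression in (4) falls by at most $\epsilon q$.
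3. Delete the frequencies above $\lceil\epsilon^{-2}\rceil\bar h$, which carry mass at most $C\epsilon\nu$.
4. Average the densities over frequency bands of length $\bar h$, and move each band down by one.
5. Spread the atoms over the frequencies $(0,h_0]$.

By Lemma 1, the new value is at least $\Psi-C\sqrt\epsilon\,\nu$ and the new divergence is at most $2b\ell+C\sqrt\epsilon\,\nu$. For fixed $\epsilon$, the total mass is $O(r\Delta)$.

Generate $a$ predictors as in Lemma 9, each carrying the fraction $1/a$ of the mass of $\tau_i$ in each band. Generate $b$ more from the $\zeta_i$, with the same $V$. The shifted bands contribute at most $(1+o(1))Q$ to $\sum w_k\|\theta_{jk}\|^2$. The first band contributes $O(h_0^{2d}r\Delta)=o(Q)$.

Put the first group, denoted $A$, in positions $0,\ldots,a-1$. Place each of the others independently and uniformly in its own set of $p'=\lfloor p/s\rfloor$ positions. This prior is regular.

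The likelihood ratio of the data is an average over the $p'^{\,b}$ placements. Its expectation over the null data is at most $\sum_{A'\supset A}p'^{-b'}\mathcal L_{A'}$, where $b'=|A'|-a$ and the densities are evaluated at the true positions. By Jensen's inequality,
$$\mathrm{KL}(1)\le E\max_{A'\supset A}(\log\mathcal L_{A'}-b'\ell)+s\log(4s).\tag{16}$$
Each $\log\mathcal L_{A'}$ is $O(\sqrt\nu)$-Lipschitz in the noise, with conditional mean independent of the signal. Exchanging the maximum and the expectation therefore costs $O(\sqrt{s\nu})=o(\nu)$. By Lemma 9 and convexity in $b'/b$ (read as zero if $b=0$),
$$2E\log\mathcal L_{A'}=\sum_i\max_m\Big\{\phi_{\tau_i}+\frac{b'}b\gamma_{\zeta_i}\Big\}+o(\nu)\le\sum_i\mathcal K(\tau_i)+2b'\ell+C\sqrt\epsilon\,\nu+o(\nu).$$
Thus $2\mathrm{KL}(1)\le\sum_i\mathcal K(\tau_i)+C\sqrt\epsilon\,\nu+o(\nu)$.

Discarding the data outside $A$ and using Lemma 9 again gives $2\mathrm{KL}(\lambda)\ge\sum_i\mathcal K(\lambda\tau_i)-o(\nu)$. By Lemma 1(c), $\mathcal K(\tau_i)-\mathcal K(\lambda\tau_i)\le(1-\lambda)\{|\tau_i|-\rho(\tau_i)\}$. The claim now follows from (F1).

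By a subsequence argument, only the case $s\ell/(r\Delta)\to\infty$ remains. Here $\Psi\sim2s\ell$ by Theorem 2 and (7). Take $b=s$ and a zero intercept, and give each randomly placed predictor the single entry $\sqrt{2\ell}$ in its first row and column. Then $\sum w_k\|\theta_{jk}\|^2=o(Q)$. By (16), $\mathrm{KL}(1)\le s\sqrt{2\ell}+s\log(4s)=o(\nu)$, and (F1) gives the claim. $\Box$

**Proof of Theorem 1.** For the upper bound, let $f\in\mathcal F$. Factor each block of its first $H$ coefficients, multiplied by $\sqrt n/\sigma$, as $O_{j\beta}\mathbf C_{j\beta}V^T$. Round the entries of $\mathbf C_{j\beta}$ toward zero. This gives a matrix $\Theta$ in the support of $\Pi$, and $\mathbf Y/\sigma=\Phi\Theta+R+Z$.

By (c1), $E\|R\|^2$ is $n/\sigma^2$ times the loss of the functions represented by $\Theta$. Thus
$$E\|R\|^2\le CQH^{-2d}+(s+1)\omega^2r^2\le C\nu\omega^{-2d}.$$
We have $\omega^{1-2d}\log n\to0$ and $\epsilon_n\omega\log n\to0$. So the error bound in Lemma 4 has expectation $o(\nu)$.

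The prior $\Pi$ is a mixture over $(2nq+1)^{(s+1)\omega^2r^2}=e^{o(\nu)}$ choices of the $\mathbf C_{j\beta}$. Permutations of the predictors and rotations of the blocks and responses preserve each component and act transitively on it. Hence $\Pi$ is regular, and $\mathcal J_0$ is constant on the component containing $\Theta$.

Let $I$ be the information function of that component. Averaging over the component shows that $\mathcal J_0-I$ is the divergence of its data law from the data law under $\Pi$. This lies between $0$ and the logarithm of the number of components, which is $o(\nu)$. By Lemma 4,
$$\frac1\delta\int_{1-\delta}^1E\|\hat\Theta_\lambda-\Theta\|^2d\lambda=\frac2\delta\{I(1)-I(1-\delta)\}+o(\nu).$$
For large $n$, the matrices $\sqrt{1-\delta}\,\mathbf C_{j\beta}$ satisfy the hypothesis of Lemma 8. That lemma, with $\lambda=1/(1-\delta)$, bounds the right side by $\Psi/(1-\delta)+o(\nu)$. Since $\Psi\asymp\nu$, the bound for the estimator follows.

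For the lower bound, take $\lambda=1-\delta$ and draw $\Theta$ from the prior of Lemma 10. For large $n$, the functions represented by $\sqrt\lambda\Theta$ belong to $\mathcal F$. Given a design satisfying (9), let $I_\Phi$ be the information function of $\Phi\Theta$. It is the prior average of $\mathcal J$ with $R=0$.

By Lemma 4, concavity of $I_\Phi$ and Lemma 10, the Bayes risk multiplied by $n/\sigma^2$ equals
$$2\lambda I_\Phi'(\lambda)+o(\nu)\ge\frac{2\lambda}\delta\{I(1)-I(\lambda)\}-o(\nu)\ge(1-\delta)\Psi-C\sqrt\epsilon\,\nu/\delta-o(\nu).$$
Let $n\to\infty$, then $\epsilon\to0$, then $\delta\to0$. $\Box$

**Proof of Theorem 3.** If the selected set is wrong, some irrelevant predictor has estimated norm at least that of a relevant predictor $j$. The first-stage loss is then at least $\frac12\sum_l\|f_j^{(l)}\|^2$. Its expectation is $O(\nu/n)$ by Theorems 1 and 2, so Markov's inequality gives consistency.

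On the event of correct selection, the second stage is an independent problem with $p=s$ and sample size $(1-\delta+o(1))n$. Apply Theorem 1 and part 3 of Theorem 2, and note that $\Psi^\circ$ is nondecreasing in $Q$. $\Box$
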